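# How many observations per curve identify a functional tree ensemble?

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting with functional multi-index trees fits a sum of $T$ terms, each depending on $K$ projections of a predictor curve. We ask whether such a regression function can be recovered when every curve is observed at only $m$ random times, with noise. For Gaussian predictors with unknown mean and covariance, and arbitrary bounded link functions, the model is identifiable if and only if $m>K+\log_2T$. One more observation per curve therefore doubles the number of trees that can be identified. Below the threshold, identification fails already for tree ensembles of Brownian motion observed without noise. At the threshold, a least squares estimator recovers non-degenerate tree ensembles at a polynomial rate and is uniformly consistent for $\alpha$-Hölder links. With fewer than twice as many observations it attains the minimax rate $(\log n)^{-\alpha}$ for Hölder links.

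## 1 Introduction

In longitudinal studies a functional predictor $X$ is often measured only a few times per subject, at irregular times and with error. We consider a scalar response $Y$ and the regression function $F(X)=E(Y\mid X)$. No individual curve can be recovered from such data, so information about $F$ must come from pooling subjects. Our question is how many measurements per subject make this possible.

For linear models the answer is two. Pairs of measurements determine the mean and covariance of $X$, and together with $Y$ they determine the slope (Yao, Müller and Wang, 2005a,b). Yan and Yao (2026) obtained minimax rates from sparse to dense designs. Quadratic and generalized linear models were treated by Yao and Müller (2010) and by Petrovich, Reimherr and Daymont (2018). In these models the nonlinearity is known in advance.

Index models leave it unknown. For sparse designs, Jiang, Yu and Wang (2014) and Yao, Lei and Wu (2015) estimated the directions that are visible in the inverse regression $E(X(t)\mid Y)$. Radchenko, Qiao and James (2015) treated index models as an errors-in-variables problem. Gajardo, Dai and Müller (2021) studied the conditional law of a Gaussian curve given its measurements. These works do not determine how many measurements identify $F$ itself.

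For fully observed curves, James and Silverman (2005), Chen, Hall and Müller (2011) and Ferraty et al. (2013) used sums of single-index terms. The TFBoost algorithm of Ju and Salibián-Barrera (2024) allows interactions between indices, and fits

$$F(X)=\sum_{j=1}^T r_j\big(\langle X,\beta_{j,1}\rangle,\dots,\langle X,\beta_{j,K_j}\rangle\big)\tag{1}$$

with decision trees $r_j$. Those authors study the identifiability of one tree from complete curves, and they leave sparse noisy measurements as an open direction.

In this article we settle the identifiability of (1) from sparse measurements of Gaussian curves. With $K_j=K$ the model has $KT$ indices, and a dimension count suggests that about $KT$ measurements are needed. We show that the exact number is

$$m^*=K+\lfloor\log_2T\rfloor+1 .$$

For example, $13$ noisy measurements per curve identify any ensemble of $1000$ trees with three indices each, and $12$ do not suffice in general. We make no separation or genericity assumption on the directions. We then turn identification into uniform risk bounds. To our knowledge, neither the threshold nor consistent estimation of (1) from a bounded number of measurements was previously known.

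The proof has two steps. If two ensembles cannot be distinguished, then generic points in the Fourier spectrum of their difference must pair up under every observable projection. A halving argument shows that a small union of subspaces cannot support such pairings.

Several ingredients have precedents. Pairing points with equal projections is familiar from ridge function interpolation (Braess and Pinkus, 1993), and our uniqueness statement is of the type studied by Hedenmalm and Montes-Rodríguez (2011). Halving is the standard bound on witness sets of finite families (Kushilevitz et al., 1996), which we extend to subspaces. Our counterexamples come from the polarization identity for a product of variables, whose optimality among sums of powers was proved by Ranestad and Schreyer (2011). Logarithmic support bounds for sums of powers appear in polynomial identity testing (Agrawal, Saha and Saxena, 2013; Forbes and Shpilka, 2013). Learning from a few attributes per example goes back to Ben-David and Dichterman (1998).

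Section 2 describes the model, the estimator and the results. Section 3 gives examples, and Section 4 lists open questions. All proofs of the theorems are in the Appendices.

## 2 Methodology

Let $\mathcal I=[0,1]$. We observe $n$ independent copies of $(\tau,U,Y)$, where $\tau=(\tau_1,\dots,\tau_m)\in\mathcal I^m$ and

$$U_k=X(\tau_k)+e_k,\qquad k=1,\dots,m.$$

We write $\|\cdot\|$ for the norm of $L^2(\mathcal I)$ and $\|\cdot\|_2$ for the root mean square of a random variable or vector.

**Condition 1.** $X$ is a Gaussian process with continuous paths, mean $\mu$ and covariance $C$. The vector $\tau$ has a positive density on $\mathcal I^m$. The errors $e_k$ are i.i.d. with mean zero and finite, possibly zero, variance. The three objects $(X,Y)$, $\tau$ and $e$ are independent, and $E|Y|<\infty$.

None of these distributions is assumed known. We also write $C$ for the covariance operator.

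An *ensemble* is a function of the form (1) with $\beta_{j,k}\in L^2(\mathcal I)$ and bounded measurable $r_j$. Its *weight* is

$$w=\sum_{j=1}^T2^{K_j}.$$

For $K,T\ge1$, let $\mathcal F(K,T)$ be the class of ensembles with at most $T$ terms and $K_j\le K$. A class is *identifiable* if any two models with regression functions in the class and the same law of $(\tau,U,Y)$ have the same law of $X$ and almost surely equal regression functions.

### 2.1 Identifiability

The next condition is needed only for the negative half of the main theorem. Section 3 verifies it for standard processes.

**Condition 2.** There are $\beta_1,\dots,\beta_{m+1}\in L^2(\mathcal I)$ such that the sets $\{t:(C\beta_k)(t)\ne0\}$ are non-empty and pairwise disjoint.

**Theorem 1.** *Assume Condition 1.*

*(a) Let $m\ge2$. Suppose that two models give the same law to $(\tau,U,Y)$, and that their regression functions $F,F'$ are ensembles whose weights satisfy $w+w'<2^{m+1}$. Then $X$ has the same law in both, and $F(X)=F'(X)$ almost surely. In particular, $\mathcal F(K,T)$ is identifiable when $m\ge m^*$.*

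*(b) Let $1\le m<m^*$ and assume Condition 2. There are $F,F'\in\mathcal F(K,T)$, with values in $[1/4,3/4]$ and $\|F-F'\|_2>0$, for which Bernoulli responses give the same law to $(\tau,U,Y)$. If the variables $\langle X,\beta_k\rangle$ in Condition 2 are uncorrelated, all the links can be taken to be decision trees of depth at most $K+1$.*

Part (a) does not require $K$ or $T$ to be known. An ensemble of weight less than $2^m$ is, up to almost sure equality, the unique ensemble of smallest weight compatible with the law of the data.

The term $\log_2T$ arises because indices can be localized in time. It disappears for covariances that rule this out.

**Theorem 2.** *Assume Condition 1, and suppose that each function $C\beta$ is either identically zero or non-zero almost everywhere. This holds when $C$ is real analytic on $\mathcal I^2$. Then $\bigcup_T\mathcal F(K,T)$ is identifiable when $m\ge K+1$.*

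### 2.2 Estimation

Fix $m$, $K$, $T$ and constants $L\ge2$, $\nu\in(0,1]$, $\alpha>0$.

**Condition 3.** Condition 1 holds, with $\|X(t)\|_2\le L$ and $\|X(t)-X(t')\|_2\le L|t-t'|^\nu$. The errors are $N(0,\sigma^2)$ with $1/L\le\sigma^2\le L$. The density of $\tau$ is at least $1/L$, and $E\exp(Y^2/L)\le2$.

We consider two classes with $K_j=K$ and $\|\beta_{j,k}\|\le1$.

- In $\mathcal T$, each $r_j$ is a decision tree with at most $L$ leaves, and with thresholds and leaf values in $[-L,L]$. The covariance matrix of the $K$ indices of each tree has eigenvalues at least $1/L$.
- In $\mathcal H_\alpha$, each $r_j$ has Hölder norm of order $\alpha$ on $\mathbb R^K$ at most $L$. This norm includes the supremum norm.

The directions need not be smooth, and different terms may have arbitrarily close directions.

For $\eta=(\mu,C,\sigma^2)$, define the Gaussian integral

$$(\mathcal A_\eta F)(t,u)=E_\eta\{F(X)\mid\tau=t,\ U=u\}.$$

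We use half of the sample to estimate $\eta$ by pooled local averages. On the other half we compute

$$\hat F=\operatorname*{argmin}_{F\in\mathcal N}\sum_i\big\{Y_i-(\mathcal A_{\hat\eta}F)(\tau^{(i)},U^{(i)})\big\}^2,\tag{2}$$

where $\mathcal N$ is a finite discretization of the class. Appendix B specifies $\hat\eta$ and $\mathcal N$. Each candidate is thus averaged over the conditional law of the curve, rather than evaluated at a reconstructed curve. The suprema below range over all models satisfying Condition 3 with $F$ in the stated class.

**Theorem 3.** *Let $m\ge m^*$. There are $A,\kappa>0$, depending only on $m,K,T,L,\nu$, such that*

$$\sup_{\mathcal T}E\|\hat F-F\|_2^2\le An^{-\kappa}.$$

*Moreover, $\sup_{\mathcal H_\alpha}E\|\hat F-F\|_2^2\to0$.*

**Theorem 4.** *Let $m\ge\min\{2m^*-1,\ K+2T-1\}$. There are $A,c>0$ such that, for all large $n$,*

$$c(\log n)^{-\alpha}\le\inf_{\tilde F}\sup_{\mathcal H_\alpha}E\|\tilde F-F\|_2^2\le\sup_{\mathcal H_\alpha}E\|\hat F-F\|_2^2\le A(\log n)^{-\alpha},$$

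*where the infimum is over all estimators. The lower bound holds for every fixed $m$.*

These risks concern a new, completely observed curve. By Jensen's inequality, the upper bounds also apply to the conditional expectation of $\hat F-F$ given any measurements of that curve. For $T=1$, the condition in Theorem 4 is exactly $m\ge m^*$.

### 2.3 Comparison of Type A and Type B trees

A Type A tree in TFBoost uses $K$ indices in all, so Theorem 1 applies directly.

A Type B tree chooses a new direction at each split, and at depth $d$ it may use $2^d-1$ indices. However, it is a sum of at most $2^{d-1}$ terms with at most $d$ indices each: one for every node at depth $d-1$ and every earlier leaf. Hence $2d+\lfloor\log_2T\rfloor$ measurements identify $T$ such trees. For $d\ge2$, Theorem 1(b) with $K=d-1$ shows that $d+\lfloor\log_2T\rfloor$ are necessary.

The simulations of Ju and Salibián-Barrera use $T\le1000$, $K\le3$ and $d\le4$. Models of that size are identified by $13$ measurements for Type A and by $17$ for Type B.

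## 3 Examples

**Processes that attain the threshold.** Take non-zero smooth functions $\phi_1,\dots,\phi_{m+1}$ with disjoint compact supports in $(0,1)$. For Brownian motion, $\beta_k=-\phi_k''$ gives $C\beta_k=\phi_k$. The indices are uncorrelated because $\langle\beta_k,\phi_l\rangle=0$ for $k\ne l$.

The same holds for Ornstein–Uhlenbeck and half-integer Matérn processes. Their spectral density is proportional to $(\rho^2+\omega^2)^{-p}$ for an integer $p$, and we take $\beta_k$ proportional to $(\rho^2-d^2/dt^2)^p\phi_k$.

**Two stumps.** Let $\xi_1,\xi_2,\xi_3$ be three such indices, centred. The functions

$$\operatorname{sgn}(\xi_1+\xi_2+\xi_3)+\operatorname{sgn}(\xi_1-\xi_2-\xi_3),\qquad \operatorname{sgn}(\xi_1+\xi_2-\xi_3)+\operatorname{sgn}(\xi_1-\xi_2+\xi_3)$$

differ near $(1,1,1)$, and their difference is odd in each $\xi_k$. Any two measurements miss one of the three supports, so the two functions have the same conditional mean given those measurements. Three measurements identify every sum of up to three stumps.

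**Additive response errors.** Suppose it is known that $Y=F(X)+\epsilon$ with $\epsilon$ independent of $X$. This saves at most one measurement. If $m\le m^*-2$, the function $f$ in (6) below, with $K$ replaced by $\min(K,m+1)$, belongs to $\mathcal F(K,T)$. For any design, reversing the sign of a missed index preserves the joint law of the indices and measurements, and turns $f$ into $-f$. These two regression functions therefore give the same law to the data.

**A non-Gaussian predictor.** Let $X=\sum_{k\le m+1}\omega_k\phi_k$, with the $\phi_k$ normalized and the $\omega_k$ independent symmetric signs. The product $\prod_k\omega_k$ is a step function of the single index $\sum_k\omega_k$, and it is independent of any $m$ measurements. Bernoulli responses with means $1/2\pm\prod_k\omega_k/4$ cannot be distinguished. Thus, without an assumption on the law of $X$, no fixed $m$ identifies $\mathcal F(1,1)$.

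## 4 Conclusion and future work

For Gaussian curves, the number of measurements needed to identify an additive multi-index model grows by one with each index per term, and by one with each doubling of the number of terms. At that number, tree ensembles can be estimated at a polynomial rate. For Hölder links the rate is at best logarithmic at any fixed $m$.

Three questions remain. The exponent $\kappa$ comes from a Łojasiewicz inequality, and we have not determined its best value. We do not know whether the rate in Theorem 4 holds at $m=m^*$ when $T>1$. Finally, (2) is an exhaustive search, and we have not shown that a greedy algorithm attains the same bounds.

# Appendices

## Appendix A. Proofs of Theorems 1 and 2

### A.1 Reduction to finite dimension

Write the difference of two ensembles as $D=f(\xi)$. Here $\xi=(\langle X,\beta_l\rangle)_{l\le N}$ lists all their indices, and $f=\sum_jf_j$, where $f_j$ is a bounded function of $K_j$ coordinates.

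Let $b$ and $\Sigma$ be the mean and covariance of $\xi$, and let $H=\operatorname{range}\Sigma$. Put $X^\circ=X-\mu$, $v(t)=\operatorname{Cov}(\xi,X(t))$ and $\beta_u=\sum_lu_l\beta_l$. Then

$$u\cdot v(t)=(C\beta_u)(t),\qquad \Sigma u=\int\beta_u(t)v(t)\,dt.\tag{3}$$

Each $v(t)$ is orthogonal to $\ker\Sigma$, so by (3) these vectors span $H$. Define

$$\Phi(x)=Ef(\xi+x),\qquad x\in H.$$

This is the convolution on $H$ of a bounded function with a Gaussian density, so all its derivatives are bounded. The term coming from $f_j$ is invariant under translations by a subspace of $H$ of codimension at most $K_j$. Consequently, the distributional Fourier transform $\hat\Phi$ is supported in a union of linear subspaces $V_j\subset H$ with $\dim V_j\le K_j$.

Exponential tilting shifts the mean of a Gaussian law. Therefore

$$\Phi(\Sigma u)=e^{-u^\top\Sigma u/2}\,E\big[De^{u\cdot(\xi-b)}\big],\tag{4}$$

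$$\Phi\Big(\sum_{k=1}^m z_kv(t_k)\Big)=e^{-\frac12\sum_{k,l}z_kz_lC(t_k,t_l)}\Lambda(t,z),\quad\text{where }\Lambda(t,z)=E\big[De^{\sum_kz_kX^\circ(t_k)}\big].\tag{5}$$

By (4), $\Phi$ extends to an entire function, and both identities hold for complex arguments. Uniqueness of Fourier transforms gives two consequences. First, $\Phi\equiv0$ if and only if $D=0$ almost surely. Second, $\Phi$ vanishes on the span of $v(t_1),\dots,v(t_m)$ if and only if $E\{D\mid X(t_1),\dots,X(t_m)\}=0$.

### A.2 A uniqueness theorem

We call a non-empty affine subspace a *flat*. We use the following standard fact: if a distribution of order less than $r$ is supported in the zero set of a smooth function $Q$, then multiplication by $Q^r$ annihilates it (Hörmander, 1990, Theorem 2.3.3, applied locally). Tempered distributions have finite order.

**Lemma 1.** *Let $\Phi\not\equiv0$ be a smooth function on a Euclidean space $H$, bounded together with each of its derivatives. Suppose that $\operatorname{supp}\hat\Phi$ lies in a finite union $Z$ of flats. Then there is a non-empty finite family $\mathcal V$ of flats of equal dimension, contained in $Z$, with the following property.*

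*Whenever $\Phi$ vanishes on a linear subspace $H_0$ and the orthogonal projection $\pi$ onto $H_0$ is injective on some $V\in\mathcal V$, there is $V'\in\mathcal V\setminus\{V\}$ with $\pi V'=\pi V$.*

*Proof.* Descending chains of algebraic sets terminate. We can therefore choose a minimal finite union of flats $Z_0$ with $\operatorname{supp}\hat\Phi\subset Z_0\subset Z$. Call its maximal flats components, and let $\mathcal V$ consist of the components of largest dimension $q$.

Let $V$ and $\pi$ be as in the statement. It suffices to find another component $V'$ with $\pi V\subset\pi V'$. Indeed, $\dim\pi V=q$ then forces $\dim V'=q$ and $\pi V'=\pi V$.

Suppose there is none. For each other component $V'$, choose an affine function $\ell_{V'}$ on $H_0$ that vanishes on $\pi V'$ but not identically on $\pi V$. Put

$$Q(y)=\prod_{V'\ne V}\ell_{V'}(\pi y),\qquad \Psi=Q(-i\nabla)^r\Phi,$$

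where $r$ exceeds the order of $\hat\Phi$. The function $\Psi$ is bounded. It vanishes on $H_0$, because all the derivatives are taken along $H_0$. Outside $V$, the support of $\hat\Phi$ lies in $\{Q=0\}$, so $\hat\Psi=Q^r\hat\Phi$ is supported in $V$.

Write $V=y_0+V_0$ with $V_0$ linear, and let $\Psi_0(x)=e^{-iy_0\cdot x}\Psi(x)$. For $h\perp V_0$, a power of $h\cdot y$ annihilates $\hat\Psi_0$. Thus $\Psi_0$ is a polynomial on every line parallel to $h$. Being bounded, it is constant on those lines. Injectivity of $\pi$ on $V$ means that $H_0+V_0^\perp=H$, so $\Psi_0\equiv0$.

It follows that $\operatorname{supp}\hat\Phi\subset Z_0\cap\{Q=0\}$. This is a finite union of flats. It does not contain $V$, since $Q$ is a non-zero polynomial on $V$. This contradicts minimality. ∎

**Lemma 2.** *Let $v_1,\dots,v_p$ span $H$. Let $S\subset H$ be non-empty and covered by flats $V_j$ with $\sum_j2^{\dim V_j}<2^{m+1}$. Then there are $y\in S$ and $J\subset\{1,\dots,p\}$ with $|J|\le m$ such that no other $y'\in S$ satisfies $y'\cdot v_k=y\cdot v_k$ for all $k\in J$.*

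*Proof.* We use induction on $m$. If $S$ is a single point, which is forced when $m=0$, take $J=\emptyset$.

Otherwise some $y\mapsto y\cdot v_k$ takes two values on $S$. Consider the two corresponding parallel hyperplanes. A flat on which $y\cdot v_k$ is constant meets at most one of them. Any other flat meets each in a flat of dimension one less. The weights $\sum2^{\dim}$ of the two induced covers therefore add up to less than $2^{m+1}$, and one of them is less than $2^m$. Apply the induction hypothesis to that slice of $S$, and add $k$ to $J$. ∎

**Proposition 1.** *Let $\xi$ be any Gaussian vector, and let $f$, $H$ and $\Phi$ be as in A.1, with $\sum_j2^{K_j}<2^{m+1}$. Let $v_1,\dots,v_p$ span $H$. If $\Phi$ vanishes on the span of every set of at most $m$ of these vectors, then $f(\xi)=0$ almost surely.*

*Proof.* Suppose that $\Phi\not\equiv0$. Take $\mathcal V$ from Lemma 1 with $Z=\bigcup_jV_j$, and let $q$ be the dimension of its members.

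Fix orthonormal coordinates on $H$. Let $\mathbb K\subset\mathbb R$ be a countable field containing the coordinates of the $v_k$ and the coefficients of equations defining the members of $\mathcal V$. Let $S$ consist of the points of $\bigcup\mathcal V$ that lie in no flat of dimension less than $q$ defined over $\mathbb K$. There are only countably many such flats, so $S$ is non-empty.

Take $y\in S\cap V$ with $V\in\mathcal V$, and take $|J|\le m$. The orthogonal projection $\pi$ onto $\operatorname{span}\{v_k:k\in J\}$ is defined over $\mathbb K$. We find $y'\in S\setminus\{y\}$ with $\pi y'=\pi y$.

- If $\pi$ is not injective on $V$, there is a non-zero vector $h\in\ker\pi$, parallel to $V$, with coordinates in $\mathbb K$. Take $y'=y+h$.
- If $\pi$ is injective on $V$, Lemma 1 gives $V'\ne V$ and an affine bijection $V\to V'$ that preserves $\pi$. This bijection is defined over $\mathbb K$, so the image $y'$ of $y$ lies in $S$. Also $y'\ne y$, because $S$ does not meet $V\cap V'$.

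Since $S\subset\bigcup_jV_j$, this contradicts Lemma 2. ∎

### A.3 Proof of Theorem 1(a)

The conditional means of $U_1$ and $U_1U_2$ given $\tau$ determine $\mu$ and $C$ almost everywhere, and hence everywhere by continuity. So $X$ has the same law in both models.

Given $\tau=t$, the characteristic function of $U$ is the product of a non-vanishing Gaussian factor and the characteristic function $\varphi$ of $e$. Hence $\varphi$ is also the same in both models. For $a\in\mathbb R^m$,

$$E\big[Ye^{ia\cdot U}\mid\tau=t\big]=\varphi(a)\,E\big[F(X)e^{i\sum_ka_kX(t_k)}\big].$$

With $D=F-F'$, it follows that $\Lambda(t,ia)=0$ for $a$ near zero and almost every $t$. Continuity in $t$ and analyticity in $z$ give $\Lambda\equiv0$. By (5), $\Phi$ vanishes on the span of any $m$ vectors $v(t)$. Choose finitely many of these that span $H$, and apply Proposition 1.

For the last assertion, $m\ge m^*$ is equivalent to $2T2^K<2^{m+1}$. ∎

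### A.4 Proof of Theorem 1(b)

By passing to a subclass, we may assume that $K\le m$ and $T=2^{m-K}$. Put $s=m+1$ and $\xi_k=\langle X^\circ,\beta_k\rangle$ for $k\le s$. The functions $C\beta_k$ are linearly independent, so $\Sigma$ is non-singular.

Each $v(t)$ has at most one non-zero coordinate. Thus, if $\Phi$ vanishes on all coordinate hyperplanes, A.1 gives $E\{f(\xi)\mid\tau,U\}=0$. Take

$$f(x)=(2i)^{-s}\sum_{\varepsilon\in\{\pm1\}^s}\varepsilon_1\cdots\varepsilon_s\exp\big(\tfrac12\varepsilon^\top\Sigma\varepsilon+i\varepsilon\cdot x\big).$$

Then $\Phi(x)=\prod_k\sin x_k$, which is not identically zero and vanishes on those hyperplanes.

Group the summands by the value of $(\varepsilon_K,\dots,\varepsilon_s)$ up to a common sign. There are $2^{s-K}=2T$ groups. Each is closed under $\varepsilon\mapsto-\varepsilon$, so its sum is real. That sum is a bounded function of the $K$ indices $x_1,\dots,x_{K-1}$ and $\sum_{k\ge K}\varepsilon_kx_k$.

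Hence $f(\xi)=G-G'$ with $G,G'\in\mathcal F(K,T)$. Take $F=1/2+cG$ and $F'=1/2+cG'$ for a small $c>0$, absorbing the constant into one link. The law of $(\tau,U)$ and the conditional mean of $Y$ agree in the two models. For binary $Y$, these determine the joint law.

Now suppose that the $\xi_k$ are uncorrelated, and hence independent. Put $p=s-K$ and $g(u)=1\{u>1\}-(-1)^p1\{u<-1\}$. Use instead

$$f(x)=\prod_{k<K}\operatorname{sgn}(x_k)\sum_{\varepsilon_{K+1},\dots,\varepsilon_s=\pm1}\varepsilon_{K+1}\cdots\varepsilon_s\;g\Big(x_K+\sum_{k>K}\varepsilon_kx_k\Big).\tag{6}$$

Up to a null set, this is a sum of $2T$ trees with $K$ indices and depth $K+1$. Since $g(-u)=(-1)^{p+1}g(u)$, it is odd in every coordinate. By independence, so is $\Phi$. Near $(1/p,\dots,1/p)$ only the term with all signs positive is non-zero, so $f=1$ there. The preceding argument applies. ∎

### A.5 Proof of Theorem 2

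As in A.3, $X$ has the same law in both models, and $\Phi$ vanishes on $H_t=\operatorname{span}\{v(t_1),\dots,v(t_m)\}$ for every $t$. Let $\pi_t$ be the orthogonal projection onto $H_t$.

For non-zero $y\in H$, the function $y\cdot v(\cdot)=C\beta_y$ is not identically zero, so it is non-zero almost everywhere. Intersecting a non-zero subspace of $H$ with $v(t_k)^\perp$ therefore lowers its dimension for almost every $t_k$. By Fubini's theorem, for any fixed flat of dimension at most $m$, $\pi_t$ is injective on that flat for almost every $t$.

Suppose that $\Phi\not\equiv0$. Take $\mathcal V$ from Lemma 1 and fix $V\in\mathcal V$, so that $\dim V\le K$. For every other $V'\in\mathcal V$, choose $y'\in V'\setminus V$. For almost every $t$, $\pi_t$ is injective on $V$ and on each affine hull of $V\cup\{y'\}$. Then $\pi_tV'\ne\pi_tV$ for all $V'\neq V$, contradicting Lemma 1. ∎

## Appendix B. Proof of Theorem 3

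From now on, $A$ and $c$ denote large and small positive constants. They depend only on the fixed parameters and may change between occurrences. All ensembles considered are uniformly bounded, so we may assume that $n$ is large. We take $N=2KT$, and note that $N\ge m^*$.

### B.1 The estimator and its prediction error

We first record a continuity bound. Suppose that the links are Hölder, or are trees as in $\mathcal T$ whose Gaussian indices $\xi_l$ have variances at least $1/(4L)$. For any random vector $\xi'$,

$$\|\xi-\xi'\|_2\le\epsilon\quad\Longrightarrow\quad\|f(\xi)-f(\xi')\|_2\le A\epsilon^c.\tag{7}$$

For Hölder links this is immediate. For trees, a comparison with a threshold changes only if the index lies within $\epsilon^{2/3}$ of the threshold or moves by more than $\epsilon^{2/3}$. Each event has probability at most $A\epsilon^{2/3}$. The same proof allows the thresholds and leaf values to move by $\epsilon$.

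*Nuisance parameters.* From the first half of the sample, estimate

$$E(U_1\mid\tau_1),\qquad E(U_1^2\mid\tau_1),\qquad E(U_1U_2\mid\tau_1,\tau_2)$$

by averages over bins of side $h$, using zero in empty bins. These three functions are $\nu$-Hölder. Summing the stochastic errors over the bins bounds the expected uniform error by $A(h^\nu+h^{-3}n^{-1/2})$. Take $h\asymp n^{-1/8}$.

Among the parameters allowed by Condition 3, let $\hat\eta$ minimize, to within $1/n$, the uniform distance between its three functions and these estimates. Then

$$\epsilon_\eta=\|\hat\mu-\mu\|_\infty+\|\hat C-C\|_\infty+|\hat\sigma^2-\sigma^2|$$

satisfies $E\epsilon_\eta\le An^{-c}$.

*The finite class.* Let a bar denote averaging over intervals of length $h$. For $\|\beta\|\le1$,

$$\|\langle X,\beta-\bar\beta\rangle\|_2=\|\langle X-\bar X,\beta\rangle\|_2\le Lh^\nu.$$

Take $h^\nu\asymp\epsilon$, and choose the directions from an $\epsilon$-net of the unit ball of these step functions. For trees, put the thresholds and leaf values on an $\epsilon$-grid. For Hölder links, use an $\epsilon$-net within the Hölder ball, in the supremum norm on $[-1/\epsilon,1/\epsilon]^K$.

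By the usual entropy bound for Hölder balls, the resulting class has $\log|\mathcal N|\le A\epsilon^{-A}$. Choose $\epsilon=n^{-c}$ so that $\log|\mathcal N|\le A\sqrt n$. By (7), some $F_1\in\mathcal N$ satisfies $\|F_1-F\|_2\le An^{-c}$, and its indices are within $A\epsilon$ of those of $F$ in $\|\cdot\|_2$.

For trees, discard a candidate if, under $\hat C$, the index covariance matrix of one of its trees has an eigenvalue below $1/(2L)$. Set $\hat F=0$ if no candidate remains. Outside an event of probability $An^{-c}$, $F_1$ is retained and every retained candidate has true eigenvalues at least $1/(4L)$. That event contributes at most $An^{-c}$ to the risk, and we work on its complement.

*Prediction error.* Let $\xi$ be the index vector of a candidate. Given $\tau=t$ and $U=u$, it is Gaussian with mean and covariance

$$b+W\Gamma^{-1}\{u-\mu(t)\},\qquad\Sigma-W\Gamma^{-1}W^\top.$$

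Here $W=(v(t_1),\dots,v(t_m))$ and $\Gamma=(C(t_k,t_l))_{k,l}+\sigma^2I\succeq I/L$.

Replacing $\eta$ by $\hat\eta$ changes the mean by at most $A(1+|u|)\epsilon_\eta$, and the square root of the covariance by at most $A\epsilon_\eta^{1/2}$. Couple the two conditional laws through one standard normal vector. Then (7) and Jensen's inequality give $\|\mathcal A_{\hat\eta}G-\mathcal A_\eta G\|_2\le A\epsilon_\eta^c$ for every candidate $G$.

For $g=\mathcal A_{\hat\eta}G$, the variables $g^2-2Yg$ are uniformly sub-Gaussian. Their mean is $\|g-\mathcal A_\eta F\|_2^2-\|\mathcal A_\eta F\|_2^2$. The expected maximal deviation of their sample means over $\mathcal N$ is at most $A(\log(2|\mathcal N|)/n)^{1/2}$. Comparing $\hat F$ with $F_1$ in (2) now gives

$$E\delta^2\le An^{-c},\qquad\text{where }D=\hat F-F,\quad\delta=\|\mathcal A_\eta D\|_2.\tag{8}$$

We next fix the data and apply the notation of A.1 to this $D$.

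### B.2 From prediction error to $\Phi$

**Lemma 3.** *For $R\ge1$, $t\in\mathcal I^m$ and $z\in\mathbb C^m$ with $|z|_\infty\le R$,*

$$\Big|\Phi\Big(\sum_kz_kv(t_k)\Big)\Big|\le e^{AR^2}\delta^c.$$

*Proof.* Let $\delta(t)^2=E\{(\mathcal A_\eta D)^2\mid\tau=t\}$. We have

$$E\big[De^{z\cdot(U-\mu(t))}\mid\tau=t\big]=e^{\sigma^2\sum_kz_k^2/2}\Lambda(t,z).$$

Conditioning on $U$ and using the Cauchy–Schwarz inequality gives $|\Lambda(t,z)|\le e^{AR^2}\delta(t)$. Condition 3 and Gaussian exponential moments give

$$|\Lambda(t,z)-\Lambda(t',z)|\le e^{AR^2}|t-t'|_\infty^\nu.$$

A cube in $\mathcal I^m$ of side $h$ containing $t$ has $\tau$-probability at least $h^m/L$. It therefore contains a point $t'$ with $\delta(t')^2\le L\delta^2h^{-m}$. Hence

$$|\Lambda(t,z)|\le e^{AR^2}\big(h^\nu+\delta h^{-m/2}\big).$$

Take $h=\min(1,\delta^{1/m})$, or let $h\to0$ if $\delta=0$, and use (5). ∎

Choose $t_1,\dots,t_{\dim H}$ to maximize the volume spanned by the vectors $v(t_k)$. By Cramer's rule, every $v(t)$ is a combination of these with coefficients in $[-1,1]$. Add arbitrary times to obtain an $N\times N$ matrix $B=(v(t_1),\dots,v(t_N))$. Since $\int|\beta_u|\le|u|_1$, equation (3) shows that for each $u\in\mathbb R^N$,

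$$\Sigma u=Ba\quad\text{for some }a\text{ with }|a|_\infty\le|u|_1.\tag{9}$$

Together with the Cauchy–Schwarz inequality, this gives

$$u^\top\Sigma u\le|u|_1|B^\top u|_1,\qquad|B^\top u|_\infty^2\le L^2u^\top\Sigma u\qquad\text{for all }u\in\mathbb R^N.\tag{10}$$

These conditions are closed and semialgebraic in $(\Sigma,B)$. They imply $\ker\Sigma=\ker B^\top$, and hence $\operatorname{range}B=\operatorname{range}\Sigma$.

Define

$$\Delta=\sum_{|J|=m^*}\int_{[-1,1]^J}\Phi(Ba)^2\,da,$$

where $J\subset\{1,\dots,N\}$ and the coordinates of $a$ outside $J$ are zero. Lemma 3 gives $\Delta\le A\delta^c$. For any $(b,\Sigma,B)$ satisfying (10), and any sum $f$ of $2T$ bounded functions of $K$ coordinates each, analyticity and Proposition 1 give

$$\Delta=0\quad\Longrightarrow\quad f(\xi)=0\text{ almost surely}.\tag{11}$$

### B.3 Completion of the proof

Write $\xi=b+G\zeta$, with $\zeta$ standard normal and $GG^\top=\Sigma$. The entries of $b$, $G$ and $B$ are bounded by $A$.

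*Hölder links.* We claim that $\Delta\to0$ forces $\|D\|_2\to0$, uniformly over the class. Otherwise there is a sequence with $\Delta\to0$ and $\|D\|_2$ bounded away from zero. Along a subsequence, $(b,G,B)$ converges, and the links converge locally uniformly by the Arzelà–Ascoli theorem. The limit satisfies (10), and by dominated convergence it contradicts (11). Uniform consistency now follows from (8).

*Trees.* Each leaf is a box. Up to null sets, each tree is therefore a combination of at most $2^KL$ indicators $\prod_{k\in P}1\{x_k\le\vartheta_k\}$, where $P\subset\{1,\dots,K\}$. The coefficients and thresholds lie in $[-L,L]$. Give each of the $2T$ trees $\lceil2^KL\rceil$ such terms for every $P$, allowing zero coefficients.

Let $\theta$ list these coefficients and thresholds together with $(b,G,B)$. Let $\Theta$ be the set defined by the bounds on these entries, by (10), and by requiring each diagonal $K\times K$ block of $GG^\top$ to have eigenvalues at least $1/(4L)$. This set is compact and semialgebraic.

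A non-degenerate Gaussian distribution function is real analytic jointly in its argument, mean and covariance. Each term of $\Phi(Ba)$ involves only one diagonal block. Hence $\Delta(\theta)$ is real analytic on a neighbourhood of $\Theta$. Its zero set $\Theta_0\subset\Theta$ is compact, semianalytic and non-empty.

We use the Łojasiewicz inequality in the following form (Bierstone and Milman, 1988, Theorem 6.4). If $g_1,g_2$ are subanalytic functions on the same set, with compact graphs and $g_1^{-1}(0)\subset g_2^{-1}(0)$, then $|g_2|\le A|g_1|^c$ for some $A,c>0$. Applied on $\Theta$, it gives

$$\operatorname{dist}(\theta,\Theta_0)\le A\Delta(\theta)^c.$$

By the proof of (7), the map $\theta\mapsto f_\theta(b+G\zeta)$ is Hölder continuous from $\Theta$ into $L^2$. By (11), it vanishes on $\Theta_0$. Hence $\|D\|_2\le A\Delta^c\le A\delta^c$. Equation (8) and Jensen's inequality complete the proof. ∎

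## Appendix C. Proof of Theorem 4

### C.1 A stability bound for polynomials

The next lemma combines a dimension count, as in the identity testing literature cited above, with the majorant argument for the analytic Goursat problem (Hörmander, 1990, Section 9.4).

**Lemma 4.** *Let $m\ge\min\{2m^*-1,K+2T-1\}$. Let $p$ be a homogeneous polynomial of degree $d$ on $\mathbb R^N$ that is a sum of $2T$ polynomials, each in $K$ real linear forms. Put $a_\gamma=\partial^\gamma p(0)$ for $|\gamma|=d$. Then*

$$\max_\gamma|a_\gamma|\le A^d\max_{|\operatorname{supp}\gamma|\le m}|a_\gamma|,$$

*where $A$ does not depend on $d$ or on the linear forms.*

*Proof.* Setting variables to zero preserves the structure of $p$. By induction on the size of the support, it suffices to consider $s$ variables, with $m<s\le N$, and to bound every $|a_\gamma|$ by $A^d$ times the maximum over multi-indices that have a zero entry.

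Let $V_j\subset\mathbb R^s$ be spanned by the linear forms of the $j$th summand. We construct a homogeneous polynomial $Q=\sum_\lambda q_\lambda y^\lambda$ that vanishes on every $V_j$, a multi-index $\lambda_0\in\{0,1\}^s$, and weights $\rho\in[1,A]^s$ such that

$$\sum_{\lambda\ne\lambda_0}|q_\lambda|\rho^\lambda<|q_{\lambda_0}|\rho^{\lambda_0}.\tag{12}$$

*Case $s\ge2m^*$.* Put $\ell=\lfloor\log_2T\rfloor+2$. For a form of degree $\ell$, vanishing on $V_j$ imposes at most $\binom{K+\ell-1}{\ell}=\binom{m^*}{\ell}$ linear conditions. Since

$$\binom s\ell\ge2^\ell\binom{m^*}\ell>2T\binom{m^*}\ell,$$

some non-zero multilinear form $Q$ of degree $\ell$ vanishes on all the $V_j$. Let $q_{\lambda_0}$ be a coefficient of largest modulus. Taking $\rho_k=2^{s+1}$ on the support of $\lambda_0$, and $\rho_k=1$ elsewhere, gives (12).

*Case $s\ge K+2T$.* For $j=1,\dots,2T$ in turn, choose a non-zero $h_j\perp V_j$ whose coordinates $k_1,\dots,k_{j-1}$ vanish. This is possible because $s-K>j-1$. Let $k_j$ index a coordinate of $h_j$ of largest modulus, and scale that coordinate to one. The $k_j$ are distinct.

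Put $Q(y)=\prod_j(h_j\cdot y)$ and $y^{\lambda_0}=\prod_jy_{k_j}$. Take $\rho_{k_j}=A_0^{2T+1-j}$, and set all other weights to one. In each factor, the remaining terms have total weighted modulus at most $s/A_0$ times that of $y_{k_j}$. Thus (12) holds once $(1+s/A_0)^{2T}-1\le1/3$.

In both cases $Q(\partial)p=0$, because $p$ is a combination of powers of linear forms from $\bigcup_jV_j$. Let $M=\max_\gamma|a_\gamma|\rho^{-\gamma}$. Suppose that $M>0$ is attained at a $\gamma$ with no zero entry. Then $\gamma\ge\lambda_0$ and $\sum_\lambda q_\lambda a_{\gamma-\lambda_0+\lambda}=0$, so

$$|q_{\lambda_0}|M\rho^\gamma\le M\rho^{\gamma-\lambda_0}\sum_{\lambda\ne\lambda_0}|q_\lambda|\rho^\lambda.$$

This contradicts (12). Hence $M$ is attained at a multi-index with a zero entry. The bound follows from $1\le\rho^\gamma\le A^d$. ∎

### C.2 The upper bound

Let $\Psi(z)=\Phi(Bz)$, and let $M_R=e^{AR^2}\delta^c$ be the bound in Lemma 3. Cauchy's inequality gives $|\partial^\gamma\Psi(0)|\le d!\,R^{-d}M_R$ whenever $|\gamma|=d$ and $|\operatorname{supp}\gamma|\le m$.

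Lemma 4 applies to each homogeneous Taylor term $p_d$ of $\Psi$. With the multinomial theorem, it gives $|p_d(z)|\le M_R(A|z|_1/R)^d$. Hence $|\Psi(z)|\le2M_R$ for $|z|_1\le R/(2A)$. By (4) and (9), for some constant $c_0>0$,

$$\big|E[f(\xi)e^{iu\cdot\xi}]\big|\le2M_R\qquad\text{for }u\in\mathbb R^N,\ |u|_1\le c_0R.\tag{13}$$

Let $\chi$ be a smooth compactly supported function equal to one on the unit ball, and put $f_R=f\chi(\cdot/R)$. Let $\psi$ be a Schwartz function whose Fourier transform equals one near zero and is supported in $\{|u|_1\le c_0\}$. Put $g=f_R*(R^N\psi(R\,\cdot))$.

The Hölder norm of $f_R$ is at most $A$, and all moments of $\psi$ of positive order vanish. Taylor's theorem therefore gives $\|g-f_R\|_\infty\le AR^{-\alpha}$. Gaussian tails then give $\|g(\xi)-f(\xi)\|_2\le AR^{-\alpha}$.

Moreover, $\hat g$ is supported in the set where (13) holds, and $\int|\hat g|\le AR^{2N}$. By Fourier inversion,

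$$\|D\|_2^2=E[f(\xi)\{f(\xi)-g(\xi)\}]+E[f(\xi)g(\xi)]\le AR^{-\alpha}\|D\|_2+AR^{2N}M_R.$$

Thus $\|D\|_2^2\le AR^{-2\alpha}+e^{AR^2}\delta^c$. Take $R^2$ to be a sufficiently small multiple of $\log n$. By (8), the second term has expectation at most $An^{-c}$. This proves the upper bound.

### C.3 The lower bound

We use the oscillating alternatives familiar from Gaussian deconvolution (Fan and Truong, 1993).

Fix any $\eta$ allowed by Condition 3 with $C\ne0$, and let $\tau$ be uniform. Choose a unit vector $\beta$ such that $\xi=\langle X^\circ,\beta\rangle$ has positive variance. Because $\sigma>0$, the conditional variance of $\xi$ given $\tau=t$ and $U$ is positive. It is continuous in $t$, so it is at least some $v_0>0$.

Take Bernoulli responses with means

$$F_\pm=\tfrac12\pm c\,\omega^{-\alpha}\sin(\omega\xi),\qquad\omega^2=2v_0^{-1}\log(2n).$$

For small $c$ and large $n$, both functions belong to $\mathcal H_\alpha$ and take values in $[1/4,3/4]$. We have

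$$|E\{\sin(\omega\xi)\mid\tau,U\}|\le e^{-\omega^2v_0/2}=\frac1{2n}.$$

The laws of the two samples are therefore within $1/2$ in total variation. Also $E\sin^2(\omega\xi)\to1/2$, so $\|F_+-F_-\|_2^2\ge c\,\omega^{-2\alpha}$ for large $n$. Le Cam's two-point inequality gives the lower bound $c(\log n)^{-\alpha}$. ∎
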